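# The Price of an Unreachable State in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hand-built state space often lists states that no policy can reach. A learner cannot tell such a state from one that is valuable and merely hard to reach, so it can never stop looking for it. We determine what this search must cost on each individual MDP. For $\alpha>1$, call an algorithm $(\alpha,B)$-efficient if its expected regret is at most $BH^\alpha+o(T)$ uniformly over MDPs with a weakly-communicating reachable part, where $H$ is the unknown span of the optimal bias. On every such MDP $M$ with an unreachable state, the optimal regret of an efficient algorithm is asymptotically
$$K_\alpha(M)\,\big(\Gamma(1+\alpha)\,T/B\big)^{1/\alpha},$$
where $\Gamma$ is Euler's function and $K_\alpha(M)$ is the value of an explicit covering linear program. If the horizon is known, $\Gamma(1+\alpha)$ is replaced by $(\alpha/e)^\alpha$. We introduce QUCRL, an algorithm that attains these constants on all MDPs simultaneously and, for $\alpha>2$, keeps a minimax-optimal leading term up to logarithms. We also compute the largest possible value of $K_\alpha(M)$, which does not depend on the diameter.

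## 1 Introduction

An agent in an unknown Markov decision process (MDP) pays for the information it collects. In the average-reward setting this cost is measured by the regret [2]. When the MDP is communicating, the cost is known instance by instance: it is $\ln T$ times the value of an optimization problem. This theory began with bandits [3], was extended to ergodic MDPs [4, 5], and was recently completed by Boone and Maillard [6] and Boone [7].

**Unreachable states and burn-in.** Fruit, Pirotta and Lazaric [1] observed that common state spaces are not communicating, because they contain configurations that never occur. Their algorithm TUCRL handles such states by requiring about $\sqrt{t/SA}$ visits to every pair before it discards the unseen ones. Its regret grows as $\sqrt T$ even on a fixed three-state MDP. Using a two-state family, they also proved that logarithmic regret is incompatible with a polynomial *burn-in*, that is, with reaching sublinear regret in polynomial time [1, Lem. 3].

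Later work has concentrated on the worst case. Boone and Zhang [8] obtained the minimax rate without knowing the bias span $H$. Zamir, Zurek and Chen [9] reduced the additive term to $H^2S^3A$ and showed that order $H^2SA$ is necessary. These results do not say what an unreachable state costs in a *given* MDP, or where the agent should look for it.

The closest instance-dependent result concerns bandits with an unknown reward range. Hadiji and Stoltz [10] showed that a worst-case guarantee $\Phi(T)$ forces regret of order $T/\Phi(T)$ on every non-trivial instance, with non-matching upper and lower constants. Genalti and Metelli [11] study a similar trade-off for heavy tails. Our lower bound uses the same device as [1, 10]: a valuable outcome is hidden behind a rare event.

In this paper we ask for the exact price of an unreachable state under a prescribed burn-in. The answer assigns a visit quota to each state-action pair, and the price is the cost of the cheapest way to meet all the quotas. We give an algorithm that pays this price (Sec. 3), evaluate the price on examples and in the worst case (Sec. 4), and prove that no efficient algorithm pays less (Sec. 5).

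## 2 Preliminaries

An MDP $M$ has $S$ states, $A\ge2$ actions per state and an initial state $s_1$. Playing a pair $z=(s,a)$ yields a reward in $[0,1]$ with mean $r(z)$ and, independently, a next state with law $p_z=p(\cdot|z)$. A state is *reachable* if some policy visits it with positive probability. We call $M$ *misspecified* if at least one state is not reachable.

**Assumption 1.** The restriction of $M$ to its reachable states is weakly communicating.

The reachable states thus consist of a closed communicating set $\mathcal S^{\mathtt C}$, of size $S^{\mathtt C}$, and of states that are transient under every policy. Unlike [1], we allow $s_1$ to be transient. Let $\mathfrak M$ be the class of all such MDPs on $(\mathcal S,\mathcal A,s_1)$. On the reachable states, the optimal gain and bias satisfy [12]
$$g^*+h^*(s)=\max_a\{r(s,a)+p_{s,a}h^*\}.\tag{1}$$
We write $H=H(M)$ for the span of $h^*$ over these states. For any algorithm, any reachable starting state and any integrable stopping times $\sigma\le\tau$, optional stopping gives
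$$\mathbb E\sum_{t=\sigma}^{\tau-1}(g^*-r_t)\ \ge\ \mathbb E[h^*(s_\tau)-h^*(s_\sigma)]\ \ge\ -H.\tag{2}$$
The first inequality is an equality for a policy that is greedy in (1).

**Learning problem.** The learner knows only $\mathcal S$ and $\mathcal A$. Its expected regret is $\Delta(\mathfrak A,M,T)=Tg^*-\mathbb E\sum_{t\le T}r_t$. A *known-horizon* algorithm receives $T$ as input, and an *anytime* algorithm does not. Throughout, $\alpha>1$ and $B>0$ are fixed.

**Definition 1.** An algorithm $\mathfrak A$ is *$(\alpha,B)$-efficient* if
$$\sup_{M\in\mathfrak M}\big\{\Delta(\mathfrak A,M,T)-B\,H(M)^\alpha\big\}\le o(T).$$

This is a quantitative strengthening of the efficiency notion of [1]. It implies regret below $T/6$ once $T$ exceeds both $7BH^\alpha$ and a constant. Any guarantee $\widetilde O((1+H)^aT^\beta)$ with $\beta<1$ implies it for all $\alpha>a/(1-\beta)$.

**Cycles and quotas.** A *cycle* is a set of pairs $C=\{(s,\pi(s)):s\in R\}$, where $R\subseteq\mathcal S^{\mathtt C}$ is a recurrent class of a deterministic policy $\pi$. The set of cycles depends only on the support of $p$. Let $\mu_C$ be the stationary distribution on $C$, and let $\gamma_C=g^*-\mu_C\cdot r$ be its *gap*. Every pair of $\mathcal S^{\mathtt C}\times\mathcal A$ lies on a cycle, and the smallest gap is zero.

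Let $\mathcal Z^+$ be the set of pairs of $\mathcal S^{\mathtt C}\times\mathcal A$ that lie on no cycle of gap zero. For $\gamma>0$ and $z\in\mathcal Z^+$, define
$$\varphi(\gamma)=\max_{0\le\delta\le1-g^*}\frac{\delta^{1/\alpha}}{\gamma+\delta},\qquad q(z)=\max_{C\ni z}\ \mu_C(z)\,\varphi(\gamma_C).$$
Here $\delta$ stands for the extra gain that a hidden state might offer. We call $q(z)$ the *quota* of $z$. The *price* of $M$ is
$$K_\alpha(M)=\min_{\lambda\ge0}\Big\{\sum_C\lambda_C\gamma_C\ :\ \sum_C\lambda_C\,\mu_C(z)\ge q(z)\ \text{ for all }z\in\mathcal Z^+\Big\}.\tag{3}$$
It is positive exactly when $g^*<1$ and $\mathcal Z^+\neq\emptyset$. Finally, set
$$\kappa=\begin{cases}\big(\Gamma(1+\alpha)/B\big)^{1/\alpha}&\text{for anytime algorithms,}\\ (\alpha/e)\,B^{-1/\alpha}&\text{for known-horizon algorithms.}\end{cases}$$

## 3 Quota-Based Upper-Confidence Reinforcement Learning (QUCRL)

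Each episode of QUCRL tests whether the transitions it has seen are the only possible ones. It then exploits with one of two existing algorithms. The first is UCRL, that is, UCRL2 of [2]. The second, which we call Fallback, is the algorithm of [9] run with a cap $c$ on the span (see App. A).

An episode has a length $\ell$, a *scale* $n\ge\ell$, an *intensity* $u$ and a cap $c$. Set
$$L=\ln(en),\quad w=\lceil n^{1/\alpha}/L^3\rceil,\quad \zeta=L^6n^{-1/(2\alpha)},\quad \Lambda=Ln^{1/2+1/(2\alpha)},\quad b=\zeta\Lambda+Ln^{1/\alpha}.$$
The first two phases below form the *test*. A test that is unfinished when the episode ends fails.

1. **Survey.** Play $2w$ uniformly random actions and keep the last $w$ observations. Let $G$ be the set of observed transitions $(z,s')$, let $U$ be the set of states appearing in $G$, and let $\widehat M=(\widehat r,\widehat p)$ be the empirical MDP. The survey is *regular* if all of the following hold:
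   - $SA\le L$;
   - every pair of $U\times\mathcal A$ has at least $w/L$ samples;
   - $\widehat p\ge1/L$ on $G$;
   - $\widehat M$ has diameter at most $L$ on $U$.

   If it is not regular, the test fails and the probe is skipped.

2. **Probe.** Let $\widehat g,\widehat\mu_C,\widehat\gamma_C$ be the gain, distributions and gaps of $\widehat M$. Put $\underline\gamma_C=(\widehat\gamma_C-\zeta)_+$ and, for $z\in U\times\mathcal A$,
$$\widehat q(z)=\max_C\ \max_{n^{-1/2}\le\delta\le1-\widehat g+\zeta}\ \frac{\widehat\mu_C(z)\,\delta^{1/\alpha}}{\underline\gamma_C+\delta}.\tag{4}$$
Let $\widehat\lambda\ge0$ minimize $\sum_C\lambda_C\underline\gamma_C$ subject to $\sum_C\lambda_C\widehat\mu_C\ge\widehat q$, with ties broken by the smallest $\sum_C\lambda_C$. For each $C$ with $\widehat\lambda_C>0$ in turn, act uniformly at random until a state of $C$ is reached, then follow $C$ for
$$m_C=\lceil(1+6/L)\,u\,\widehat\lambda_C+L^5\rceil\ \text{ steps.}$$
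The test stops and fails if a transition outside $G$ occurs, if the probe's length reaches $\Lambda$, or if the sum of $\widehat g-r_t$ over the probe exceeds $b$. Otherwise it *passes* exactly when every $z\in U\times\mathcal A$ was played at least $(1+5/L)\,u\,\widehat q(z)$ times during the probe.

3. **Exploitation.** If the episode is *trusted*, run a fresh copy of UCRL on $U$ until the episode ends or a transition outside $G$ occurs. Trusted or not, use Fallback with cap $c$ for all remaining steps.

With a known horizon there is one episode, with $\ell=n=T$, $u=\kappa T^{1/\alpha}$ and $c=4+2(T/B)^{1/\alpha}$. It is trusted if its test passes.

In the anytime version, episode $k$ starts at time $t_k$ and has scale $n=t_k$, where $t_1=1$ and
$$t_{k+1}=t_k+\lceil t_k/L_k\rceil,\qquad u_k=\kappa\big(t_{k+1}^{1/\alpha}-t_k^{1/\alpha}\big),\qquad c_k=4+2L_k^2(t_{k+1}/B)^{1/\alpha}.$$
Episode $k$ is trusted if all episodes $i\le k$ with $t_i\ge t_k^{1/4}$ passed with the same graph $G$.

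Tracking an empirical version of a lower-bound program is a classical idea [5, 7]. Formula (4) also gives very large quotas to optimal cycles, which parallels the co-exploration of [6, 7].

### 3.1 Analysis of QUCRL

The following theorems hold for both versions, each with its own $\kappa$. The notation $\widetilde O$ hides constants and powers of $\ln(SAT)$ that depend only on $(\alpha,B)$.

**Theorem 1.** For every $M\in\mathfrak M$ and $T\ge1$,
$$\Delta(\mathrm{QUCRL},M,T)\le BH^\alpha+\widetilde O\Big(\sqrt{(H+1)SAT}+S^2A\,T^{1/\alpha}\Big).$$

The coefficient of $H^\alpha$ is exactly $B$. When $BH^\alpha<T$, the remainder is $o(T)$ uniformly in $M$. Otherwise the regret is at most $T\le BH^\alpha$. Hence QUCRL is $(\alpha,B)$-efficient.

**Theorem 2.** For every $M\in\mathfrak M$,
$$\limsup_{T\to\infty}\ T^{-1/\alpha}\,\Delta(\mathrm{QUCRL},M,T)\le\kappa\,K_\alpha(M).$$

The proofs are in App. B and App. C. The main difficulty lies in Thm. 1. The quotas come from one hidden state behind one pair, but they must protect against any hidden region, entered from any number of pairs.

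**The conditioned MDP.** For the graph $G$ of a regular survey, let $\varepsilon_z$ be the probability that playing $z$ produces a transition outside $G$. Let $M_G$ be the MDP on $U$ with the true rewards and with $p_z$ conditioned on staying in $G$. It is communicating and has the same cycles as $\widehat M$. We mark its quantities with a bar. The gain lost by trusting $G$ is $\delta_G=g^*-\bar g$.

**Lemma 1.** Some cycle $C$ of $M_G$ satisfies
$$\bar\gamma_C+\delta_G\le H\sum_z\bar\mu_C(z)\,\varepsilon_z.$$

*Proof.* Let $\pi$ be greedy in (1). For $s\in U$ and $z=(s,\pi(s))$,
$$g^*+h^*(s)=r(z)+p_zh^*\le r(z)+\bar p_zh^*+\varepsilon_zH.$$
Let $C$ be a cycle of $\pi$ in $M_G$, and average this inequality with respect to $\bar\mu_C$. The terms in $h^*$ cancel by stationarity, and $g^*-\bar\mu_C\cdot r=\bar\gamma_C+\delta_G$. ∎

**From quotas to burn-in.** Write $\delta=\delta_G$. Up to estimation errors, Lem. 1 and (4) give $\sum_z\widehat q(z)\varepsilon_z\ge\delta^{1/\alpha}/H$. An incomplete graph therefore survives until time $t$ with probability at most about $\exp(-\kappa(\delta t)^{1/\alpha}/H)$. While it survives, it costs $\delta$ per step, and
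$$\int_0^\infty\delta\,e^{-\kappa(\delta t)^{1/\alpha}/H}\,dt=\Gamma(1+\alpha)(H/\kappa)^\alpha=BH^\alpha$$
whatever the value of $\delta$.

**Paying only once.** Successive incomplete graphs could each incur this loss. The trust rule prevents this, because at most one graph can be trusted between times $\sqrt T$ and $T$.

## 4 Examples

**Example 1 (bandits).** Suppose only one state is reachable. The cycles are then the actions. If all gaps are at most $(\alpha-1)(1-g^*)$, the maximum in $\varphi(\gamma)$ is attained at $\delta=\gamma/(\alpha-1)$, and
$$K_\alpha(M)=\frac{(\alpha-1)^{1-1/\alpha}}{\alpha}\sum_a\gamma_a^{1/\alpha}.$$
For $\alpha=2$, the optimal anytime regret is $\sum_a\sqrt{\gamma_aT/(2B)}$. It increases with the gaps, in contrast with the familiar $\sum_a\ln(T)/\gamma_a$. For the MDP $M_0$ of [1, Ex. 1] it equals $\frac12\sqrt{T/B}$. Knowing the horizon divides it by $e/\sqrt2$.

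**Example 2 (a rarely visited state).** In state $x$, one action loops with reward $1/2$. The other pays $0$ and moves to $x'$ with probability $1/D$, staying in $x$ otherwise. Both actions in $x'$ pay $0$ and return to $x$. Their quotas are $\varphi(1/2)/(D+1)$, and $K_\alpha(M)=\varphi(1/2)$ for every $D$. Each visit to $x'$ costs at least $D/2$ on average. A visit threshold that ignores the dynamics, as in TUCRL, therefore loses a factor of order $D$.

In fact the price never grows with the diameter.

**Proposition 1.** Among MDPs with $S^{\mathtt C}$ communicating states,
$$\max_MK_\alpha(M)=\frac{\alpha}{(1+\alpha)^{1+1/\alpha}}\;S^{\mathtt C}(A-1).$$

*Proof.* Every $\mu_C$ solves the flow equations
$$\sum_ax(s,a)=\sum_zx(z)\,p(s|z),\qquad s\in\mathcal S^{\mathtt C}.\tag{5}$$
These have rank $S^{\mathtt C}-1$, because a function with $f(s)=p_{s,a}f$ for all pairs is constant by the maximum principle. Their solution space thus has dimension $S^{\mathtt C}(A-1)+1$. Restriction to $\mathcal Z^+$ annihilates the distribution of an optimal cycle. So the vectors $v_C=\varphi(\gamma_C)\mu_C|_{\mathcal Z^+}$ with $\gamma_C>0$ span a space of dimension $d\le S^{\mathtt C}(A-1)$.

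Choose $v_{C_1},\dots,v_{C_d}$ spanning the largest volume (a barycentric spanner [13]). By Cramer's rule, every $v_C$ is a combination of them with coefficients in $[-1,1]$. All these vectors are non-negative, so $v_C\le\sum_iv_{C_i}$. The weights $\lambda_{C_i}=\varphi(\gamma_{C_i})$ are therefore feasible in (3). Since $\gamma_C\le g^*\le1-\delta$ for every admissible $\delta$, each of them costs
$$\gamma_C\,\varphi(\gamma_C)\le\max_{0\le\delta\le1}(1-\delta)\delta^{1/\alpha}=\frac{\alpha}{(1+\alpha)^{1+1/\alpha}}.$$

For equality, let one action move around a ring of $S^{\mathtt C}$ states with reward $\alpha/(1+\alpha)$, and let all other actions be self-loops with reward $0$. ∎

## 5 The Unavoidable Cost of Unreachable States

We now show that Thm. 2 cannot be improved on any misspecified MDP, even by an algorithm designed for that MDP.

**Theorem 3.** Let $\mathfrak A$ be $(\alpha,B)$-efficient and let $M\in\mathfrak M$ be misspecified. Then
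$$\limsup_{T\to\infty}\ T^{-1/\alpha}\,\Delta(\mathfrak A,M,T)\ge\kappa\,K_\alpha(M).$$
For known-horizon algorithms, the bound also holds with $\liminf$.

The proof (App. D) connects one pair $z$ to an unreachable state, which is given reward $g^*+\delta$. Following a cycle $C$, each attempt at $z$ costs $(\gamma_C+\delta)/\mu_C(z)$. This bounds the span of the new MDP and explains the form of the quotas.

For anytime algorithms, efficiency constrains only a time integral involving the visit counts, and different pairs could be explored at different times. We linearize these constraints so that one weighted average over time serves all pairs at once.

The theorem also gives explicit constants in the worst-case trade-off studied in [9].

**Corollary 1.** Let $S\ge2$. If an anytime algorithm satisfies $\Delta(\mathfrak A,M,T)\le R\sqrt{(H+1)T}+BH^2$ for all $M\in\mathfrak M$ and all $T$, then
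$$BR^2\ge\tfrac{8}{27}(S-1)^2(A-1)^2.$$
With a known horizon, the same holds with constant $16/(27e^2)$.

*Proof.* The algorithm is $(2,B)$-efficient. Apply Thm. 3 to the ring of Prop. 1 on $S-1$ states, for which $H=0$. ∎

## 6 Conclusion

Under a polynomial burn-in requirement, we determined the optimal asymptotic regret, including its constant, on every MDP in $\mathfrak M$ with an unreachable state. It is governed by a covering problem that depends only on the mean rewards and dynamics of the communicating part.

QUCRL establishes attainability and is not meant to be practical: its test can pass only once $\ln(en)$ exceeds $SA$, the empirical diameter and the inverse empirical transition probabilities. We leave two questions open. **1)** Can the optimal constant be approached after polynomially many steps? **2)** What is the price when every state is reachable but some are transient? In that case Thm. 2 applies, but Thm. 3 does not.

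## A Algorithmic Details

Each subroutine is given the number $m$ of steps left in the episode.

**UCRL** is run with confidence parameter $1/(3m)$. In a communicating MDP with diameter at most $D$, where $D\ge1$, it has two guarantees [2, Thms. 2 and 4].

- **(U1)** With probability at least $1-1/(3m)$, simultaneously for all $j\ge2$, its realized regret after $j$ steps is at most $34DS\sqrt{Aj\ln(3mj)}$.
- **(U2)** Its expected regret after $m$ steps is $O(\ln(em))$, with a constant depending on the MDP.

**Fallback** is built on FOCUS [9, Thm. 3.5 and Lem. 3.2]. Consider a weakly-communicating MDP with known deterministic rewards and optimal bias span $H'$. Given a cap $c\ge2H'$, FOCUS has regret $\widetilde O(\sqrt{H'SAm}+cS^2A)$ with probability at least $1-1/(2m)$.

To handle unknown rewards, draw a bit $\beta_{t+1}$ with mean $r_t$, and present FOCUS with the state $(s_t,\beta_t)$ and the known reward $\beta_t$. This changes the expected total reward by at most $1$.

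For the analysis, let every unreachable state move to $s_1$ with reward $0$, which does not affect the trajectory. The augmented MDP is then weakly communicating with gain $g^*$. Its optimal bias is $h^*(s)+\beta$ up to a constant, where $h^*=h^*(s_1)-g^*$ on the redirected states. Its span is thus at most $H+2$, and we obtain:

- **(F)** If $c\ge2H+4$, the expected regret of Fallback from any reachable state is $\widetilde O(\sqrt{(H+1)SAm}+cS^2A)$.

## B Worst-Case Regret of QUCRL

In this section, constants and the phrase "$n$ large" depend only on $(\alpha,B)$.

### B.1 Accuracy of the survey

**Lemma 2.** For $n$ large, conditionally on the past and with probability at least $1-n^{-16}$, the survey is either irregular or *accurate*, meaning that:

(a) $|\widehat g-\bar g|\le\zeta$, and for all $C$ and $z$, $|\widehat\gamma_C-\bar\gamma_C|\le\zeta$ and $|\widehat\mu_C(z)-\bar\mu_C(z)|\le\zeta\bar\mu_C(z)$;

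(b) $M_G$ has diameter at most $2L$;

(c) $\delta_G\le\zeta\sqrt H$.

*Proof.* We may assume $SA\le L$. Put $\xi=L^3n^{-1/(2\alpha)}$, so that $\zeta=L^3\xi$ and $(w/L)\xi^2\ge L^2$. Draw the retained observations of each pair from its own i.i.d. sequence, and consider two events.

- For every pair and every sample size in $[w/L,w]$, the empirical reward and all empirical transition probabilities are within $\xi$ of their means. By Hoeffding's inequality, this fails with probability at most $2L(L+1)we^{-2L^2}$.
- Every transition of probability greater than $\xi^2$ occurs among the first $\lceil w/L\rceil$ samples of its pair. This fails with probability at most $L^2e^{-L^2}$.

For $n$ large, the two failure probabilities sum to at most $n^{-16}$. Suppose both events hold and the survey is regular. On $G$ we have $|p/\widehat p-1|\le L\xi$. Hence $1-\varepsilon_z\ge1-L\xi$, and so $|\ln(\bar p/\widehat p)|\le3L\xi$ on $G$.

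(a) By the Markov chain tree theorem, each stationary probability is a ratio of two polynomials in the transition probabilities, with non-negative coefficients and degree less than $S\le L$. Thus $|\ln(\widehat\mu_C(z)/\bar\mu_C(z))|\le6L^2\xi$ for $z\in C$, as in [14]. All the errors in (a) are therefore $O(L^2\xi)$, which is at most $\zeta$ for $n$ large.

(b) Fix a target state, and let $f\le L$ be its minimal expected hitting time in $\widehat M$. At any other state $s$, the minimizing pair $z$ satisfies
$$\bar p_zf\le e^{3L\xi}\,\widehat p_zf=e^{3L\xi}(f(s)-1)\le f(s)-\tfrac12.$$
The same policy therefore reaches the target in $M_G$ in expected time at most $2L$.

(c) The second event gives $\varepsilon_z\le S\xi^2\le\zeta^2$ on $U\times\mathcal A$. By Lem. 1, $\delta_G\le\min\{1,H\zeta^2\}\le\zeta\sqrt H$. ∎

### B.2 Per-episode regret

**Lemma 3.** For $n$ large, the expected regret of an episode is at most
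$$\ell\,\mathbb E\big[(\delta_G)_+\mathbb 1\{\text{trusted}\}\big]+\ell\,\mathbb 1\{c<2H+4\}+\widetilde O\big(\sqrt{(H+1)SAn}+S^2A\,n^{1/\alpha}\big).$$

*Proof.* The survey costs at most $2w$, and the exceptional event of Lem. 2 costs at most $1$.

After an accurate survey, $g^*-\widehat g\le\zeta(1+\sqrt H)$. By its stopping rules, the probe costs at most
$$b+1+\zeta(1+\sqrt H)(\Lambda+1).$$
Since $\zeta\Lambda=L^7\sqrt n$, this fits in the last term of the claim.

During the UCRL phase, generate each transition by drawing from $\bar p_z$ and then, independently with probability $\varepsilon_z$, replacing the result by a draw conditioned to lie outside $G$. Up to and including the step of the first replacement, the pairs and rewards are those of a run of UCRL on $M_G$. Guarantee (U1) holds at all times simultaneously, so it holds at that step. With Lem. 2(b) and $SA\le L$, it bounds the expected sum of $\bar g-r_t$ over the phase by $\widetilde O(\sqrt n)$. Replacing $\bar g$ by $g^*$ adds at most $\ell(\delta_G)_+$.

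The Fallback phase costs at most $\ell$ if $c<2H+4$. Otherwise (F) applies, with $c=\widetilde O(n^{1/\alpha})$. ∎

### B.3 Trusting an incomplete graph

Fix a graph $G$ that is determined by the past. For any later sequence of probes and any $x$ determined by the past,
$$\mathbb P\Big(\text{all their transitions lie in }G\ \text{ and }\ \sum_t\varepsilon_{z_t}\ge x\Big)\le e^{-x},\tag{6}$$
where the sum runs over the steps of these probes. Indeed, $e^\varepsilon(1-\varepsilon)\le1$, so $\prod_te^{\varepsilon_{z_t}}\mathbb 1\{(z_t,s_{t+1})\in G\}$ is a non-negative supermartingale, and Markov's inequality applies.

**Lemma 4.** Let $n$ be large. Suppose an episode has an accurate survey, passes its test, and has $\delta:=\delta_G\ge n^{-1/2}$. Then $H>0$, and its probe satisfies
$$\sum_t\varepsilon_{z_t}\ge(1+4/L)\,u\,\delta^{1/\alpha}/H.$$

*Proof.* Take the cycle $C$ of Lem. 1, which also shows that $H>0$. Since $\delta\le1-\bar g\le1-\widehat g+\zeta$, the value $\delta$ is admissible in (4). Moreover $\underline\gamma_C\le\bar\gamma_C$. Hence
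$$\sum_z\widehat q(z)\varepsilon_z\ge\frac{(1-\zeta)\,\delta^{1/\alpha}}{\bar\gamma_C+\delta}\sum_z\bar\mu_C(z)\varepsilon_z\ge\frac{(1-\zeta)\,\delta^{1/\alpha}}H.$$
The passing condition concludes the proof, because $(1+5/L)(1-\zeta)\ge1+4/L$ for $n$ large. ∎

### B.4 Completing the proof of Thm. 1

We may assume that $T$ is large and that $BH^\alpha<T$, since otherwise the bound is trivial.

**Known horizon.** Here $c\ge2H+4$, so only the first term of Lem. 3 needs attention. By Lem. 2, we may condition on an accurate survey at an additive cost of $1$. Write $\delta=\delta_G$. If $\delta<T^{-1/2}$, the term is at most $\sqrt T$. Otherwise put $v=\kappa(\delta T)^{1/\alpha}/H$. By Lem. 4 and (6), the term is at most
$$T\delta\,e^{-v}=(H/\kappa)^\alpha\,v^\alpha e^{-v}\le(H/\kappa)^\alpha(\alpha/e)^\alpha=BH^\alpha.$$

**Anytime.** We have $t_{k+1}\le2t_k$. By (2), the regret at time $T$ exceeds the regret at the end of the current episode by at most $H=O(T^{1/\alpha})$. We may therefore assume that $T$ is the last step of an episode.

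Put $L_T=\ln(eT)\ge4$. There are $O(L_T^2)$ episodes. Those with $t_k<\sqrt T$ cost at most $2\sqrt T$ in total. Call the others *late*, and apply Lem. 3 to them. It remains to sum its first two terms.

*Small caps.* A late episode has $L_k\ge L_T/2$. If also $c_k<2H+4$, then
$$t_{k+1}<BH^\alpha L_k^{-2\alpha}\le BH^\alpha/L_T.$$
So the second terms sum to at most $BH^\alpha/L_T$.

*Trusted episodes.* Let $j$ be the first episode with $t_j\ge T^{1/4}$. By Lem. 2, all regular surveys from $j$ onward are accurate except with probability $O(L_T^2T^{-4})$, and this exception costs $O(1)$. A late episode $k$ is trusted only if episodes $j,\dots,k$ all pass with the graph $G=G_j$.

Condition on the history up to the end of episode $j$. There is nothing to bound unless episode $j$ passed and $\delta:=\delta_G>0$. Let $i$ be the first episode after $j$ with $t_i\ge\delta^{-2}$. Then $t_i\le\max\{4T^{1/4},2\delta^{-2}\}$. The episodes with $t_{k+1}\le L_T^\alpha t_i$ contribute at most
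$$\delta\min\{T,L_T^\alpha t_i\}\le4L_T^\alpha\sqrt T.$$

Every other episode $k$ has $k\ge i$ and
$$u_i+\dots+u_k=\kappa\big(t_{k+1}^{1/\alpha}-t_i^{1/\alpha}\big)\ge(1-1/L_T)\,\kappa\,t_{k+1}^{1/\alpha}.$$
Apply Lem. 4 to episodes $i,\dots,k$, then apply (6), using $(1+4/L_T)(1-1/L_T)\ge1+2/L_T$. The probability that a late episode $k$ of this kind is trusted and that these surveys are accurate is at most $\exp(-a(\delta t_{k+1})^{1/\alpha})$, where $a=(1+2/L_T)\kappa/H$. These episodes therefore contribute at most
$$\sum_k(t_{k+1}-t_k)\,\delta\,e^{-a(\delta t_{k+1})^{1/\alpha}}\le\int_0^\infty e^{-ax^{1/\alpha}}dx=\frac{BH^\alpha}{(1+2/L_T)^\alpha}\le BH^\alpha\Big(1-\frac1{L_T}\Big).$$

Adding the contribution of small caps gives $BH^\alpha$. ∎

## C Instance-Dependent Regret of QUCRL

Fix $M\in\mathfrak M$ and write $K=K_\alpha(M)$. Constants may now depend on $M$. Let $G^*$ be the set of all possible transitions from $\mathcal S^{\mathtt C}\times\mathcal A$.

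We use two standard facts about a fixed finite Markov chain, valid from any starting state. First, almost surely finite hitting times have exponential tails. Second, suppose the chain is irreducible and carries bounded rewards. Then with probability $1-O(n^{-16})$, for all $m\le n$, the visit counts and total reward after $m$ steps are within $L\sqrt m$ of $m$ times their stationary means. This follows from the Poisson equation and Azuma's inequality.

**Lemma 5.** As $n\to\infty$, conditionally on the past, an episode passes with graph $G^*$ with probability $1-O(n^{-16})$. The expected regret of its test is at most $(K+o(1))u+2w+O(L^5)$.

*Proof.* In both versions of QUCRL, $u=O(n^{1/\alpha})$ and $\ell\ge n/L$.

*Survey.* With probability $1-O(n^{-16})$, the first $w$ steps enter $\mathcal S^{\mathtt C}$ and each transition of $G^*$ occurs $\Omega(w)$ times in the next $w$ steps. Then $G=G^*$, $\widehat p=\Omega(1)$ on $G^*$, and $\widehat M$ has diameter $O(1)$. For $n$ large the survey is thus regular, and by Lem. 2 we may assume that it is accurate. The excluded events cost $o(1)$. Note that $M_G$ is now the restriction of $M$ to $\mathcal S^{\mathtt C}$.

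*The program.* By accuracy, $\underline\gamma_C=0$ for optimal cycles and $\underline\gamma_C=(1-o(1))\gamma_C$ for the others. Every cycle through a pair $z\in\mathcal Z^+$ has a positive gap, so $\widehat q(z)=q(z)+o(1)$ for these pairs.

Take a solution of (3), add $o(1)$ to every weight, and add sufficiently large weights to the optimal cycles. The result is feasible for the empirical program, and the large weights cost nothing there. Hence
$$\sum_C\widehat\lambda_C\gamma_C\le K+o(1),\qquad\text{and so}\qquad\sum_Cm_C\gamma_C\le(K+o(1))u+O(L^5).\tag{7}$$

The tie-breaking rule gives $\widehat\lambda_C\le\max_{z\in C}\widehat q(z)/\widehat\mu_C(z)$, since a larger weight could be lowered without losing feasibility. As $\widehat q\le n^{1/2-1/(2\alpha)}$, we get $m_C=O(\Lambda/L)$.

*Probe.* Consider the probe run to completion, ignoring its stopping rules. It never leaves $G^*$. With probability $1-O(n^{-16})$, each journey to a cycle takes at most $L^2$ steps and the concentration bounds hold on each cycle. On this event, for $n$ large:

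- The probe lasts $O(\Lambda/L)$ steps, which is less than both $\Lambda$ and $\ell-2w$.
- Every partial sum of $\widehat g-r_t$ is at most $O(\zeta\Lambda/L+n^{1/\alpha}+L\sqrt n)<b$.
- Since $m_C\ge L^5$, following $C$ plays each $z\in C$ at least
$$m_C\mu_C(z)-L\sqrt{m_C}\ge\big(1-O(L^{-3/2})\big)\,m_C\,\widehat\mu_C(z)$$
times. Summing over $C$ gives at least $(1+5/L)\,u\,\widehat q(z)$ plays.

So the test passes.

By the Poisson equation, the completed probe has expected regret $\sum_Cm_C\gamma_C+O(1)$. By (2), stopping it early raises this by at most $H$. The claim now follows from (7). ∎

**Proof of Thm. 2.** By Lem. 5 and a union bound over the episodes in the trust rule, an episode of scale $n$ is trusted with graph $G^*$ with probability $1-O(L^2n^{-4})$. On that event UCRL is never interrupted, and it costs $O(L)$ by (U2). The complementary event costs $o(1)$. The expected regret of the episode is therefore at most
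$$(K+o(1))u+2w+O(L^5).$$

For a known horizon, this is the claim. In the anytime case, sum up to the episode $k$ that contains $T$, which loses at most $H$ by (2). Since $t_{k+1}/t_k\to1$, the intensities sum to $\kappa(t_{k+1}^{1/\alpha}-1)\sim\kappa T^{1/\alpha}$. There are $O(\ln^2T)$ episodes, so the other terms sum to $O(T^{1/\alpha}/\ln T)$. ∎

## D Proof of Thm. 3

Constants may depend on $M$. If $K_\alpha(M)=0$, the claim follows from (2), so assume $g^*<1$ and $\mathcal Z^+\ne\emptyset$. Let $N_z(t)$ be the number of plays of $z$ in the first $t$ steps. Let $\bar N_z(t)$ be its expectation in $M$, and let $\Delta(t)$ be the expected regret in $M$ over those steps.

### D.1 The alternative MDPs

Let $y$ be an unreachable state and fix $z\in\mathcal Z^+$. Choose $C\ni z$ and $\delta\in(0,1-g^*]$ attaining $q(z)$, so that
$$q(z)=\delta^{1/\alpha}/\chi,\qquad\text{where }\chi=(\gamma_C+\delta)/\mu_C(z).$$
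For $\eta>0$, define $M'$ by changing $M$ in two places.

- Playing $z$ leads to $y$ with probability $1-e^{-\eta}$, and otherwise follows $p_z$.
- In $y$, one action loops with reward $g^*+\delta$. The other actions pay $0$ and move according to $p_z$.

Then $M'\in\mathfrak M$, with communicating set $\mathcal S^{\mathtt C}\cup\{y\}$.

**Lemma 6.** The optimal gain of $M'$ is $g^*+\delta$. As $\eta\to0$, we have $H(M')\le\chi/\eta+O(1)$ and
$$\Delta(\mathfrak A,M',T)\ge\delta\sum_{t=0}^{T-1}e^{-\eta\bar N_z(t)}-O(1/\eta).$$

*Proof.* *Gain.* Extend the bias of $M$ by $h^*(y)=p_zh^*$. At every reachable pair of $M$, the expected next value of $h^*$ is unchanged, so $r+p'h^*-h^*\le g^*$ there. In $y$, this quantity equals $g^*+\delta$ or $0$. The gain is thus at most $g^*+\delta$, and the loop attains it.

*Span.* Let $h'$ be the optimal bias of $M'$, and let $s$ be the state of $z$. From any reachable state, any given state of $\mathcal S^{\mathtt C}$ can be reached in expected time $O(1)$, uniformly in $\eta$: imitate a policy of $M$ and leave $y$ immediately. From a transient state, every policy enters $\mathcal S^{\mathtt C}$ in expected time $O(1)$. By (2) and its equality case, $h'$ is therefore within $O(1)$ of $h'(s)$ outside $y$, and $h'(y)\ge h'(s)-O(1)$.

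Now follow $C$ from $s$. The number of complete excursions from $s$ before the jump to $y$ has mean $1/(e^\eta-1)\le1/\eta$. By Kac's formula, the expected sum of $g^*+\delta-r_t$ over one excursion is $\chi$. Wald's identity and (2) give $h'(y)-h'(s)\le\chi/\eta+1$.

*Regret.* Let $\tau$ be the minimum of $T+1$ and the first time at which the state is $y$. Using the extended $h^*$ as a potential, the steps before $\tau$ have expected regret at least $\delta\,\mathbb E_{M'}[\tau-1]-H(M)$. By (2), the remaining steps have expected regret at least $-H(M')$.

A history of $t$ steps that avoids $y$ has likelihood ratio $e^{-\eta N_z(t)}$ between $M'$ and $M$. Hence
$$\mathbb E_{M'}[\tau-1]=\sum_{t=0}^{T-1}\mathbb E_M\,e^{-\eta N_z(t)},$$
and Jensen's inequality concludes the proof. ∎

Combining Lem. 6 with the efficiency of $\mathfrak A$ on $M'$, we obtain, for $\eta$ proportional to $T^{-1/\alpha}$,
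$$\sum_{t=0}^{T-1}e^{-\eta\bar N_z(t)}\le\frac{B}{(\eta\,q(z))^\alpha}+o(T).\tag{8}$$

### D.2 From visit counts to regret

**Lemma 7.** Let $\nu$ be a probability measure on $\{0,\dots,T\}$ and let $\psi\ge0$. If $\int\bar N_z\,d\nu\ge\psi\,q(z)$ for all $z\in\mathcal Z^+$, then
$$\int\Delta\,d\nu\ge\psi\,K_\alpha(M)-O(1).$$

*Proof.* Fix $t$ and consider the first $t$ steps in $M$. Delete the steps before the entrance into $\mathcal S^{\mathtt C}$. If any steps remain, append a fastest return to the entrance state. The deleted and appended parts have expected length $O(1)$.

Let $x_t$ be the vector of expected visit counts of the resulting closed path. Departures from each state equal arrivals, so $x_t$ satisfies (5). Also $x_t(z)\ge\bar N_z(t)$ on $\mathcal Z^+$, and
$$\sum_zx_t(z)\,(g^*-r(z))\le\Delta(t)+O(1).$$

Every non-negative solution $x$ of (5) is a non-negative combination of the $\mu_C$. To see this, choose an action in the support of $x$ at each state of positive mass. By (5), these states form a closed set under the chosen actions, so the support of $x$ contains a cycle. Subtract the largest possible multiple of its distribution and repeat.

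Write $\int x_t\,d\nu(t)=\sum_C\lambda_C\mu_C$ in this way. This vector dominates $\psi q$ on $\mathcal Z^+$, so its cost $\sum_C\lambda_C\gamma_C$ is at least $\psi K_\alpha(M)$. ∎

### D.3 Completing the proof

**Known horizon.** For each $z\in\mathcal Z^+$, take $\eta=\alpha/(\kappa\,q(z)\,T^{1/\alpha})$. The right side of (8) is $e^{-\alpha}T+o(T)$, and the left side is at least $Te^{-\eta\bar N_z(T)}$. Hence
$$\bar N_z(T)\ge(1-o(1))\,\kappa\,q(z)\,T^{1/\alpha}.$$
Apply Lem. 7 with $\nu$ concentrated at $T$.

**Anytime.** Put $\omega(v)=e^{-v^{1/\alpha}}$, so that $\int_0^\infty\omega=\Gamma(1+\alpha)$. Define
$$I_V=\int_0^Vv^{1/\alpha}\omega(v)\,dv,\qquad J_V=\int_V^\infty\omega(v)\,dv.$$
Fix $V$ with $I_V>J_V$, and let $\theta=T/V\to\infty$. For each $z\in\mathcal Z^+$, take $\eta=1/(\kappa\,q(z)\,\theta^{1/\alpha})$ and set $f_z(v)=\eta\bar N_z(\lfloor\theta v\rfloor)$. Dividing (8) by $\theta$ gives
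$$\int_0^Ve^{-f_z(v)}dv\le\int_0^\infty\omega(v)\,dv+o(1).$$
By convexity, $e^{-f}\ge\omega(v)(1+v^{1/\alpha}-f)$ for every real $f$. Therefore $\int_0^V\omega f_z\ge I_V-J_V-o(1)$, that is,
$$\int_0^V\omega(v)\,\bar N_z(\lfloor\theta v\rfloor)\,dv\ge(I_V-J_V-o(1))\,\kappa\,q(z)\,\theta^{1/\alpha}.$$

The weight $\omega$ is the same for all pairs. After normalizing it, Lem. 7 gives
$$\int_0^V\omega(v)\,\Delta(\lfloor\theta v\rfloor)\,dv\ge(I_V-J_V-o(1))\,\kappa\,K_\alpha(M)\,\theta^{1/\alpha}.$$

Let $\rho>\limsup_t\Delta(t)/t^{1/\alpha}$; if this limit superior is infinite, there is nothing to prove. The left side is at most $\rho I_V\theta^{1/\alpha}+O(1)$. Hence $\rho\ge(1-J_V/I_V)\,\kappa K_\alpha(M)$. Letting $V\to\infty$ proves the theorem. ∎
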